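# When the Characterizations of Optimality in Dynamic Programming Agree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a concave utility $U$ of finitely many goods, possibly unbounded above and below. Consider all discounted Markov problems whose technology is convex and monotone, permits inaction, and gives the positive part of the reward a finite value. We prove that every optimal plan with finite return satisfies the transversality condition, in all these problems, if and only if $c\cdot DU(c)\le\kappa(1+|U(c)|)$ for some constant $\kappa$. The same inequality is necessary and sufficient for the one-shot deviation principle, for stationary policies whose return is finite wherever the value is and is quasi-concave in the stock. (With one capital good, quasi-concavity is automatic.) Both principles fail, for explicit mixtures of CRRA utilities, in the Brock–Mirman model with Cobb–Douglas production and lognormal shocks. A second condition on $U$ determines exactly when thrifty plans of finite value are always equalizing. The two conditions together determine exactly when the Bellman equation has no spurious solution in a natural class of quasi-concave functions.

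## 1 Introduction

Three tests of optimality are in common use in infinite-horizon dynamic programming. The first, due to Dubins and Savage (1965), asks that a plan be "thrifty" and "equalizing." It is very general, but it requires knowledge of the value function. The second asks for an Euler equation and a transversality condition (Stokey and Lucas, 1989). The third, the one-shot deviation principle, asks that no change on a single day improve the plan. Karatzas and Sudderth (2008) compared the first two tests for concave problems with nonnegative rewards, and derived transversality from equalization. Many utilities used in economics are not bounded below, however. Our aim is to determine exactly for which utilities the tests agree.

Sufficient conditions for the necessity of transversality go back to Weitzman (1973) and Ekeland and Scheinkman (1986). Kamihigashi (2003, 2005) treated stochastic problems, including those with bounded, logarithmic and constant relative risk aversion (CRRA) utility. Bosi, Desmarchelier and Pham (2026) give a recent continuous-time version. On the negative side there are the undiscounted example of Halkin (1974) and the exchange economies with bubbles of Kamihigashi (1998) and Montrucchio and Privileggi (2001), which use specially chosen utilities. As far as we know, no condition on the utility has been shown to be both necessary and sufficient.

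The one-shot deviation principle holds for bounded or nonnegative rewards (Blackwell, 1965, 1967), but fails in general for negative ones (Strauch, 1966). The usual remedies, for it and for nonuniqueness in the Bellman equation, are weighted-norm bounds or limit conditions along all competing plans. See Le Van and Morhaim (2002), Kamihigashi (2014), and Ma, Stachurski and Toda (2022).

We show that, over the class of convex economies defined in Section 2, a single inequality decides both questions:

$$c\cdot DU(c)\le\kappa\,(1+|U(c)|).$$

Transversality is necessary in every such economy if and only if this inequality holds (Theorem 3). The one-shot deviation principle, for policies with suitably finite and quasi-concave returns, is valid in every such economy if and only if it holds (Theorem 5). The sufficiency half of Theorem 3 is essentially known, since the inequality is a form of the growth hypothesis of Ekeland and Scheinkman. The converse and both halves of Theorem 5 appear to be new.

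The failures occur in standard models. For one good, every utility that violates the inequality violates transversality in a Cobb–Douglas growth model with Markov productivity. With independent lognormal shocks, and for every capital share, discount factor and variance, we exhibit a mixture of CRRA utilities under which a constant saving rate is optimal and has finite return, while the discounted expected value of capital stays constant forever (Theorem 6).

The idea of seeking the exact condition on the utility, uniformly over models, comes from Kramkov and Schachermayer (1999). Their condition at infinite consumption reappears here. A version of it for several goods is exactly what makes "equalizing" redundant (Theorem 7). The two conditions together are exactly what makes the Bellman equation determine the value within a natural class (Theorem 9).

Section 2 sets up the model. Section 3 treats the Euler and transversality conditions, Section 4 one-shot deviations, and Section 5 the Brock–Mirman model. Section 6 returns to thrifty plans and the Bellman equation. Questions of measurability are left to an Appendix.

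## 2 Economies and elasticity

Fix $\beta\in(0,1)$ and a *utility* $U:[0,\infty)^d\to[-\infty,\infty)$. We assume that $U$ is concave, nondecreasing and upper semicontinuous, and that it is finite and differentiable on $(0,\infty)^d$.

A state $s=(x,z)$ consists of a *stock* $x\in X=[0,\infty)^l$ and a *shock* $z$ in a Borel space $Z$. At $s$ the player chooses $y\in\Gamma(x,z)\subseteq X$, consumes $C(x,y,z)\in[0,\infty)^d$, and receives the reward $F(x,y,z)=U(C(x,y,z))$. The next state is $(y,\xi)$, where $\xi$ has distribution $q(\cdot|z)$. The kernel $q$, the function $C$ and the graph of $\Gamma$ are Borel.

A *plan* $\pi$ from $s=s_1$ chooses each action $y_n=x_{n+1}$ as a function of $z_1,\dots,z_n$. These shocks generate the $\sigma$-field $\mathcal F_n$. Write

$$r_n=F(x_n,y_n,z_n),\qquad Q_n=\sum_{k=1}^n\beta^{k-1}r_k .$$

Primes will mark the corresponding quantities for a plan $\pi'$.

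**Definition 1.** These data, with any $l\ge1$, form an *economy* if the following hold.

- **(A1)** For each $z$, the set $G_z=\{(x,y):y\in\Gamma(x,z)\}$ is convex and contains $(0,0)$, and each coordinate of $C(\cdot,\cdot,z)$ is concave on it.
- **(A2)** $\Gamma(x,z)$ and $C(x,y,z)$ are nondecreasing in $x$.
- **(A3)** $\bar V(s):=\sup_\pi \mathbb E\sum_n\beta^{n-1}r_n^+<\infty$ for every $s$.

No compactness or continuity is required. By (A3) the return $R^\pi(s)=\mathbb E\sum_n\beta^{n-1}r_n$ and the value $V(s)=\sup_\pi R^\pi(s)$ are well defined in $[-\infty,\infty)$. Call $\pi$ *finite* if $R^\pi(s)>-\infty$, or equivalently if

$$B^\pi(s):=\mathbb E\sum_{n\ge1}\beta^{n-1}(1+|r_n|)<\infty .$$

Plans with the same initial shock can be driven by one shock sequence and averaged. By (A1) the average is a plan, and its consumption is at least the average of the consumptions. Hence $V$ is concave in $x$. By (A2) it is also nondecreasing in $x$.

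Put $(T_yW)(x,z)=F(x,y,z)+\beta\int W(y,\xi)\,q(d\xi|z)$. The Appendix supplies the Bellman equation $V=\sup_yT_yV$ and, for every plan $\pi$, the relations

$$\sup\{R^{\pi'}(s):\pi'\text{ agrees with }\pi\text{ for }n\text{ days}\}=\mathbb E[Q_n+\beta^nV(s_{n+1})],\tag{2.1}$$

$$\beta^n\,\mathbb E\bar V(s_{n+1})\le\eta_n(s):=\sup_{\pi'}\sum_{k>n}\beta^{k-1}\mathbb E(r_k')^+\le\bar V(s).\tag{2.2}$$

Suppose $V(s)>-\infty$. A plan is *thrifty* if $(T_{y_n}V)(s_n)=V(s_n)$ almost surely for all $n$. It is *equalizing* if $\beta^n\mathbb EV(s_{n+1})\to0$. For a thrifty plan, the right side of (2.1) equals $V(s)$ for all $n$. By (2.2) the plan is then finite, and

$$V(s)-R^\pi(s)=\lim_n\beta^n\,\mathbb EV(s_{n+1}).\tag{2.3}$$

Conversely, (2.1) shows that an optimal plan is thrifty, and that along it $V(s_n)$ is the conditional expected return from day $n$ on. Thus a plan is optimal if and only if it is thrifty and equalizing.

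Here are the two conditions on the utility.

- **(L)** There is a constant $\kappa$ such that $c\cdot DU(c)\le\kappa(1+|U(c)|)$ for all $c\in(0,\infty)^d$.
- **(H)** There are constants $\theta\in(\frac12,1)$ and $K$ such that $U(\frac{a+b}2)\ge\theta U(b)-K(1+|U(a)|)$ for all $a,b\in[0,\infty)^d$.

**Lemma 1.** *Under (L), we have $1+|U(tc)|\le t^{-\kappa}(1+|U(c)|)$ for $0<t\le1$ and $c\in[0,\infty)^d$. Consequently, an average of plans that gives weight $t$ to $\pi$ earns at least $-t^{-\kappa}(1+|r_n|)$ on day $n$.*

*Proof.* For interior $c$, the function $h(u)=U(e^{-u}c)$ satisfies $|h'|\le\kappa(1+|h|)$, and Gronwall's inequality applies. Boundary points follow because $U(c)=\lim_{\varepsilon\downarrow0}U(c+\varepsilon(1,\dots,1))$. The averaged plan consumes at least $t$ times what $\pi$ consumes. $\square$

**Remark 1.** *One good.* If $d=1$, write $u$ for $U$. Then (L) and (H) are equivalent, respectively, to

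$$\limsup_{c\downarrow0}\frac{cu'(c)}{1+|u(c)|}<\infty\qquad\text{and}\qquad\limsup_{c\to\infty}\frac{cu'(c)}{1+|u(c)|}<1 .$$

The first equivalence holds because $cu'(c)\le2(u(c)-u(1))$ for $c\ge2$.

For the second, concavity gives the inequality in (H) on any set where $u(b)$ is bounded above. Also $cu'(c)\to0$ if $u$ is bounded above, so we may suppose that it is not. If the upper limit is below $\gamma\in(0,1)$, then $u(b/2)\ge2^{-\gamma}u(b)$ for large $b$, and (H) follows. Conversely, (H) with $a=1$ gives $\frac12(b-1)u'(b)\le(1-\theta)u(b)+\text{const}$. $\square$

The logarithm and all strictly concave CRRA utilities satisfy both conditions. Every nonnegative utility satisfies (L). The utility $U(c)=c$, which yields the nonnegative concave rewards of Karatzas and Sudderth, satisfies (L) but not (H). With several goods, quite ordinary functions can violate (L). For $U=\log c_1+\sqrt{c_2}$, the quantity $c\cdot DU=1+\frac12\sqrt{c_2}$ is unbounded on the curve $U=0$.

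## 3 The Euler and transversality conditions

For a finite plan, define the *value of the stock* on day $n$ by

$$\tau_n=\lim_{\lambda\downarrow1}\frac{F(\lambda x_n,y_n,z_n)-r_n}{\lambda-1}\in[0,\infty].$$

The limit exists by (A1) and (A2). It equals $x_n\cdot D_xF(x_n,y_n,z_n)$ when $F$ is differentiable there. The *transversality condition* is

$$\lim_n\beta^n\,\mathbb E\tau_n=0.\tag{3.1}$$

Call a plan *interior* if, almost surely for every $n$, the point $(x_n,y_n)$ is interior to $G_{z_n}$, and $F(\cdot,\cdot,z_n)$ is finite near this point and differentiable at it. With $p_n=D_xF(x_n,y_n,z_n)\ge0$, the *Euler equation* is

$$D_yF(x_n,y_n,z_n)+\beta\,\mathbb E[p_{n+1}|\mathcal F_n]=0,\qquad n\ge1.\tag{3.2}$$

To refute (3.1) we need a way to prove optimality without it. The next lemma provides one. It is a martingale version of the value-loss argument for golden-rule programs (Gale, 1967).

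**Lemma 2.** *Let $0<\alpha<1$ and let $\{L_n\}$ be a positive martingale. Let $\{\rho_n\}$ and $\{\gamma_n\}$ be nonnegative adapted sequences with $\rho_1=1$ and*

$$\alpha\rho_{n+1}+(1-\alpha)\gamma_n=\rho_n^\alpha .$$

*Then $\limsup_N\sum_{n\le N}\mathbb E[L_n(\gamma_n-1)]\le0$.*

*Proof.* Normalize so that $\mathbb EL_n=1$, and put $a_n=\mathbb E[L_n\rho_n]$. The $\rho_n$ are bounded by $\alpha^{-1/(1-\alpha)}$. Since $\rho_{n+1}$ is $\mathcal F_n$-measurable, $\mathbb E[L_n\rho_{n+1}]=a_{n+1}$. By Jensen's inequality, $\mathbb E[L_n\rho_n^\alpha]\le a_n^\alpha$. Therefore

$$(1-\alpha)\sum_{n\le N}\mathbb E[L_n(\gamma_n-1)]\le\alpha(1-a_{N+1})-\sum_{n\le N}\Delta(a_n),$$

where $\Delta(a)=1-\alpha+\alpha a-a^\alpha$ is nonnegative and vanishes only at $a=1$. If $\sum\Delta(a_n)$ diverges, the right side tends to $-\infty$. Otherwise $a_n\to1$, and the right side has a nonpositive limit. $\square$

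**Theorem 3.** *The following are equivalent:*

- *(a) $U$ satisfies (L);*
- *(b) in every economy, every finite optimal plan satisfies the transversality condition;*
- *(c) in every economy, a finite interior plan is optimal if and only if it satisfies the Euler equation and the transversality condition.*

*If (L) fails, there is an economy with $l=1$, and with $V(x,z)$ finite for all $x>0$, in which an interior optimal plan satisfies the Euler equation while $\beta^n\mathbb E\tau_n$ is a positive constant. For $d=1$ it can be taken to be a Cobb–Douglas growth model with Markov productivity.*

*Proof.* **(a) implies (b).** We adapt the argument of Karatzas and Sudderth. Let $\pi$ be finite and optimal, and set

$$B_n=\mathbb E\Big[\sum_{k\ge n}\beta^{k-n}(1+|r_k|)\,\Big|\,\mathcal F_n\Big].$$

Then $\beta^n\mathbb EB_n\to0$ and $V(s_n)\le B_n$. Average the remainder of $\pi$ with the plan that stays at stock $0$. By Lemma 1,

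$$V(x_n/2,z_n)\ge-2^\kappa B_n .\tag{3.3}$$

Since $\pi$ is thrifty,

$$V(x,z_n)-V(s_n)\ge F(x,y_n,z_n)-r_n\qquad\text{whenever }y_n\in\Gamma(x,z_n).\tag{3.4}$$

Take $x=\lambda x_n$ with $\lambda>1$, and use the concavity of $V$ along the ray through $x_n$. This gives

$$\tau_n\le2\,[V(s_n)-V(x_n/2,z_n)]\le2(1+2^\kappa)B_n,$$

and (3.1) follows.

**(a) implies (c).** Suppose that $\pi$ is also interior. By (3.4), the concave function $V(\cdot,z_n)$ is touched from below at $x_n$ by a differentiable function. It is therefore differentiable there, with gradient $p_n$ (Benveniste and Scheinkman, 1979).

Condition on $\mathcal F_n$, and let $J(y)=\int V(y,\xi)\,q(d\xi|z_n)$. For $y$ near $y_n$ we have $y\in\Gamma(s_n)$ and $y\ge y_n/2$. So $J(y)$ is finite, by (2.2) and by (3.3) for day $n+1$. Difference quotients of concave functions are monotone, so dominated convergence shows that $J$ has partial derivatives $\mathbb E[p_{n+1}|\mathcal F_n]$ at $y_n$. Since $y_n$ maximizes $F(x_n,\cdot,z_n)+\beta J$, we obtain (3.2).

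The sufficiency of (3.1) and (3.2) is classical and does not use (L). For a finite plan $\pi'$, put

$$Y_n=Q'_{n-1}-Q_{n-1}+\beta^{n-1}p_n\cdot(x_n'-x_n),\qquad Y_1=0 .$$

Concavity and (3.2) give $\mathbb E[Y_{n+1}|\mathcal F_n]\le Y_n$. For large $N$, (3.1) makes $Y_N^-$ integrable. Hence so are all earlier $Y_n^-$, and $\mathbb EY_N\le0$. Thus $\mathbb E[Q'_{N-1}-Q_{N-1}]\le\beta^{N-1}\mathbb E\tau_N\to0$.

**The counterexample.** Suppose that (L) fails. Choose $b_k\in(0,\infty)^d$ such that the numbers $m_k=b_k\cdot DU(b_k)$ are positive and satisfy

$$\beta m_{k+1}\ge m_k,\qquad \sum_k\frac{1+|U(b_k)|}{m_k}<\infty .$$

Let $Z=\{1,2,\dots\}$. The shock moves from $k$ to $k+1$ with probability

$$q_k=\frac{(1-\beta)m_k}{\beta(m_{k+1}-m_k)}\in(0,1],$$

and otherwise stays at $k$. Then $L_n=\beta^{n-1}m_{z_n}$ is a martingale.

Equivalently, $\beta q(j|k)m_j/m_k$ is a stochastic matrix. Its chain never moves down and has holding probabilities at most $\beta$. It therefore spends on average at most $1/(1-\beta)$ days in each state, and so

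$$\mathbb E\sum_n\beta^{n-1}\big(1+|U(b_{z_n})|\big)\le\frac{m_{z_1}}{1-\beta}\sum_k\frac{1+|U(b_k)|}{m_k}<\infty.\tag{3.5}$$

Take $l=1$ and

$$\Gamma(x,k)=[0,2\sqrt x\,],\qquad C(x,y,k)=h_k(2\sqrt x-y)\,b_k .$$

Here $h_k(\gamma)=\gamma$ for $\gamma\le1$, and $h_k(\gamma)=1+(1-e^{-m_k(\gamma-1)})/m_k$ for $\gamma>1$. The function $h_k$ is concave, increasing and continuously differentiable. With $\gamma=2\sqrt x-y$, the concavity of $U$ gives

$$F(x,y,k)\le U(b_k)+\min\{1,\;m_k(\gamma-1)\}.\tag{3.6}$$

By (3.5) and (3.6), (A3) holds, so this is an economy.

The plan $x_n\equiv1$ is interior and consumes $b_{z_n}$, so it is finite. Along it $D_xF=-D_yF=m_{z_n}$. Thus (3.2) holds, and $\beta^{n-1}\mathbb E\tau_n=m_{z_1}$ for every $n$.

Any other plan $\pi'$ from $x_1=1$ satisfies the hypothesis of Lemma 2, with $\alpha=\frac12$, $\rho_n=x_n'$ and $\gamma_n=2\sqrt{x_n'}-y_n'$. By (3.6), $\beta^{n-1}(r_n'-r_n)\le L_n(\gamma_n-1)$. So $R^{\pi'}\le R^\pi$, and the plan $x_n\equiv1$ is optimal.

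From any $x>0$, the rule $y=\min\{1,\frac32\sqrt x\}$ reaches $1$ in finitely many days with positive consumption. Hence $V(x,k)$ is finite.

Finally, let $d=1$. By Remark 1, $b_k\to0$. From each initial stock $\gamma_n$ is bounded, so (A3) holds even with $h_k(\gamma)\equiv\gamma$, and the argument is unchanged. Measure the stock by $\tilde x_n=b_{z_{n-1}}x_n$, with $z_0=z_1$. Consumption is then

$$A_n\sqrt{\tilde x_n}-\tilde x_{n+1},\qquad A_n=2b_{z_n}\big/\sqrt{b_{z_{n-1}}} .$$

The productivity $A_n$ is a function of the Markov chain $(z_{n-1},z_n)$, and $\tau_n$ is unaffected by the change of units. $\square$

## 4 One-shot deviations

A *policy* is a rule $y=g(s)$ that is used on every day. Its return satisfies $R^g(s)=(T_{g(s)}R^g)(s)$.

**Definition 2.** A function $W$ is *excessive* if $(T_yW)(s)\le W(s)$ for all $s$ and all $y\in\Gamma(s)$. A policy $g$ is *unimprovable* if $R^g$ is excessive. It is *viable* if $R^g(s)>-\infty$ whenever $V(s)>-\infty$.

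**Definition 3.** The class $\mathcal W$ consists of the universally measurable functions $W$ that are quasi-concave in $x$ and satisfy

$$-KB^g\le W\le K(1+\bar V)$$

for some constant $K$ and some viable policy $g$.

An optimal policy is viable and unimprovable, and its return is concave. For the converse, the standard proof needs $\liminf\beta^n\mathbb EW(s_{n+1})\ge0$ along competing plans, and this can be false. We establish it instead for the average of a competing plan with an arbitrarily small amount of $g$.

**Lemma 4.** *Under (L), every excessive function $W\in\mathcal W$ satisfies $W\ge V$.*

*Proof.* Excessivity gives, for every plan,

$$W(s)\ge\mathbb E[Q_n+\beta^nW(s_{n+1})].\tag{4.1}$$

The positive parts are integrable by (2.2). Let $K$ and $g$ be as in Definition 3, and fix $t\in(0,1)$. If $B^g(s)<\infty$, then along $g$ the quantity $\beta^n\mathbb EB^g(s_{n+1})$ is the tail of a convergent series, and so tends to $0$.

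We first claim that

$$W(tx+(1-t)x',z)\ge-t^{-\kappa}B^g(x,z)\tag{4.2}$$

whenever $B^g(x,z)$ and $B^g(x',z)$ are both finite. Run $g$ from both states, and average the two plans with weights $t$ and $1-t$. By Lemma 1, the expected reward of the average over the first $n$ days is at least $-t^{-\kappa}B^g(x,z)$. By quasi-concavity, the value of $W$ at its state on day $n+1$ is at least

$$-K\,[B^g(s_{n+1})+B^g(s'_{n+1})].$$

Apply (4.1) and let $n\to\infty$ to get (4.2).

Now let $V(s)>-\infty$, and let $\pi'$ be any finite plan from $s$. Almost surely $V(s'_{n+1})>-\infty$, so viability gives $B^g(s'_{n+1})<\infty$. Average $g$ and $\pi'$ with weights $t$ and $1-t$. By (4.1), the concavity of $F$, and (4.2) applied on day $n+1$,

$$W(s)\ge t\,\mathbb EQ_n+(1-t)\,\mathbb EQ_n'-t^{-\kappa}\beta^n\,\mathbb EB^g(s_{n+1}).$$

Let $n\to\infty$ and then $t\downarrow0$. We get $W(s)\ge R^{\pi'}(s)$. $\square$

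**Theorem 5.** *The following are equivalent:*

- *(a) $U$ satisfies (L);*
- *(b) in every economy, every viable unimprovable policy whose return is quasi-concave in $x$ is optimal at all states;*
- *(c) in every economy with $l=1$, every viable unimprovable policy is optimal at all states.*

*Proof.* Since $-B^g\le R^g\le\bar V$, Lemma 4 shows that (a) implies (b).

If $g$ is unimprovable and $x\le x'$, then by (A2)

$$R^g(x',z)\ge(T_{g(x,z)}R^g)(x',z)\ge(T_{g(x,z)}R^g)(x,z)=R^g(x,z).$$

A monotone function of one variable is quasi-concave, so (b) implies (c).

Suppose now that (L) fails. For $b_k\in(0,\infty)^d$, write $f_k(t)=U(tb_k)$, $m_k=f_k'(1)$ and $S_k=f_k'(\frac12)\ge m_k$. Choose the $b_k$ inductively so that $m_k>0$ and

$$q_k:=\frac{S_k}{\beta m_{k+1}}\le\frac1{1+|U(b_{k+1})|}.$$

The shock moves from $k$ to $k+1$ with probability $q_k$, and otherwise stays at $k$. Then $\mathbb E|U(b_{z_n})|$ increases by at most $1$ each day, so its discounted sum is finite. Take $l=1$ and

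$$\Gamma(x,k)=[0,1],\qquad C(x,y,k)=\big(1-\tfrac12(y-x)^+\big)\,b_k .$$

This is an economy in which increasing the stock is costly.

The policy $g\equiv1$ has the finite, concave return

$$R^g(x,k)=f_k\big(1-\tfrac12(1-x)^+\big)+J_k,$$

where $J_k$ does not depend on $x$. Choosing $y<1$ for one day gains at most $\frac12S_k(1-y)$ on that day. It loses at least $\frac12\beta q_km_{k+1}(1-y)$ in discounted expectation on the next. These two amounts are equal, so $g$ is unimprovable.

From $x=0$, however, the plan $y\equiv0$ earns $f_k(1)>f_k(\frac12)$ on the first day and the same as $g$ afterwards. Thus (c) fails. $\square$

**Remark 2.** *Quasi-concavity cannot be dropped when $l=2$, even for $U=\log$.* Let the shock move from $n$ to $n+1$ with certainty. Let $a_1,a_2,\dots$ be distinct vectors of Euclidean length one in $X$. Say that $y\in\Gamma(x,n)$ if there are $\lambda_1,\dots,\lambda_n\ge0$, with sum at most $1$, such that

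$$\sum_{j<n}\lambda_ja_j\le x,\qquad y\le\sum_{j\le n}\lambda_ja_j .$$

Let $C=1-(1-\exp(-\beta^{-n}))\lambda_n$, with the least possible $\lambda_n$. Then $V\equiv0$.

Let $g$ choose the first $a_j$ with $j<n$ and $a_j\le x$ if there is one, and $a_n$ otherwise. Its return is $0$ in the first case and $-\beta^{-n}$ in the second. In the second case, an action with $y\ge a_j$ for some $j\le n$ forces $\lambda_j=1$, by strict convexity of the disc, and hence forces $j=n$. Such an action yields $T_yR^g=-\beta^{-n}$. Every other action yields at most $\beta\cdot(-\beta^{-n-1})$. So $g$ is viable and unimprovable, but not optimal. $\square$

## 5 The Brock–Mirman model

Consider the growth model of Brock and Mirman (1972) with Cobb–Douglas production:

$$\Gamma(x,z)=[0,zx^\alpha],\qquad C(x,y,z)=zx^\alpha-y .$$

Here $0<\alpha<1$, and the $\log z_n$, $n\ge2$, are independent normal variables with mean $0$ and variance $\sigma^2>0$. Let $g_\mu(x,z)=\mu zx^\alpha$ be the policy of saving the fraction $\mu$ of output. For $\mu\in[\alpha,1)$, define $\nu>0$, $v$ and $\bar c$ by

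$$\alpha^\nu=\frac{\alpha\beta}\mu,\qquad v=\frac{\sigma^2}{1-\alpha^2},\qquad\bar c=(1-\mu)\mu^{\alpha/(1-\alpha)},$$

and put

$$u(c)=\int_0^\infty\frac{1-(c/\bar c)^{-t}}{t}\;t^{\nu-1}e^{-vt^2/2}\,dt.\tag{5.1}$$

This is a mixture of CRRA utilities with risk aversions $1+t$. It is smooth, strictly increasing and strictly concave, with $u'(0+)=\infty$ and $u'(\infty)=0$.

**Theorem 6.** *Let $\alpha,\beta\in(0,1)$, $\sigma>0$ and $\mu\in[\alpha,1)$, and let the utility be (5.1). Then the model is an economy. From every $x>0$ the policy $g_\mu$ is finite and interior and satisfies the Euler equation. It is also unimprovable, with a concave return. Moreover, from every $x>0$:*

- *(i) if $\mu=\alpha$, then $g_\mu$ is optimal, but $\beta^n\mathbb E\tau_n$ is a positive constant;*
- *(ii) if $\mu>\alpha$, then $g_\mu$ is not optimal, and $g_\alpha$ gives strictly more consumption on every day.*

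*Proof.* Write $w_n=z_nx_n^\alpha$ for output. Under any plan, $\log w_{n+1}\le\alpha\log w_n+\log z_{n+1}$. Also $u(c)$ is at most a positive constant times $\log(c/\bar c)$. This gives (A3).

Under $g_\mu$, consumption is $c_n=(1-\mu)w_n$. The variables $\zeta_n=\log(c_n/\bar c)$ satisfy $\zeta_{n+1}=\alpha\zeta_n+\log z_{n+1}$. For $e_t(\zeta)=\exp(-t\zeta-vt^2/2)$, a Gaussian integration gives

$$\mathbb E[e_t(\zeta_{n+1})|\mathcal F_n]=e_{\alpha t}(\zeta_n).\tag{5.2}$$

Now $m(c):=cu'(c)=\int_0^\infty t^{\nu-1}e_t(\log(c/\bar c))\,dt$. Substituting (5.2) and changing variables, we find

$$\mathbb E[m(c_{n+1})|\mathcal F_n]=\alpha^{-\nu}m(c_n)=\frac\mu{\alpha\beta}\,m(c_n).\tag{5.3}$$

(Thus $m$ is one of the classical positive eigenfunctions of a Gaussian autoregression.) Since $D_yF=-m(c_n)/c_n$ and $x_np_n=\tau_n=\alpha m(c_n)/(1-\mu)$, equation (5.3) is precisely the Euler equation.

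Next, (5.2) and Fubini's theorem give

$$\mathbb Eu(c_n)=\int_0^\infty t^{\nu-2}\,[e_t(0)-e_{\alpha^{n-1}t}(\zeta_1)]\,dt .$$

Therefore

$$\mathbb Eu(c_{n+1})-\mathbb Eu(c_n)=\alpha^{(1-\nu)(n-1)}\int_0^\infty t^{\nu-2}\,[e_t(\zeta_1)-e_{\alpha t}(\zeta_1)]\,dt .$$

These integrals converge, because the brackets are $O(t)$ at $0$. Since $\beta<1$ and $\beta\alpha^{1-\nu}=\mu<1$, the policy is finite.

Regard its return as a function $W(w)$ of initial output. We have $\partial\zeta_n/\partial\zeta_1=\alpha^{n-1}$, so Tonelli's theorem and (5.3) give

$$wW'(w)=\sum_n(\alpha\beta)^{n-1}\,\mathbb Em(c_n)=\frac{m(c_1)}{1-\mu}.$$

Thus $W'(w)=u'((1-\mu)w)$, and the return is concave. Another use of (5.3) gives

$$\frac d{dy}\,\beta\,\mathbb EW(z_2y^\alpha)=u'\Big(\frac{1-\mu}\mu\,y\Big).$$

Hence $u(w-y)+\beta\,\mathbb EW(z_2y^\alpha)$ increases for $y<\mu w$ and decreases for $y>\mu w$. This shows that $g_\mu$ is unimprovable. (At $x=0$ every plan has return $-\infty$.)

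If $\mu=\alpha$, then $L_n=\beta^{n-1}m(c_n)$ is a martingale by (5.3), so $\beta^n\mathbb E\tau_n$ is a positive constant. For any plan $\pi'$ from the same state, the ratios $\rho_n=x_n'/x_n$ and $\gamma_n=c_n'/c_n$ satisfy the hypothesis of Lemma 2. Also $\beta^{n-1}[u(c_n')-u(c_n)]\le L_n(\gamma_n-1)$ by concavity. Thus $g_\alpha$ is optimal.

If $\mu>\alpha$, the ratio of consumption under $g_\alpha$ to consumption under $g_\mu$ on day $n$ is

$$\frac{1-\alpha}{1-\mu}\Big(\frac\alpha\mu\Big)^{\alpha+\dots+\alpha^{n-1}}\ge\frac{(1-\alpha)\,\alpha^{\alpha/(1-\alpha)}}{(1-\mu)\,\mu^{\alpha/(1-\alpha)}}>1 .$$

This is the familiar inefficiency of saving above the golden rule (Phelps, 1965). $\square$

Mitra and Roy (2017) give conditions on the one-sector model under which a continuous interior Euler policy is optimal and satisfies transversality. Theorem 6 shows that, without some such conditions, both conclusions can fail for a linear policy with finite return.

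## 6 Thrifty plans and the Bellman equation

We now ask when the equalizing condition can be omitted. The positive results of this section rest on averaging plans that collect their rewards at different times. A similar device underlies the uniform integrability argument of Kramkov and Schachermayer (2003).

**Theorem 7.** *The utility satisfies (H) if and only if, in every economy, every thrifty plan from a state with $V(s)>-\infty$ is equalizing, and therefore optimal.*

*Proof.* Assume (H), let $\pi$ be thrifty, and put $\delta=V(s)-R^\pi(s)\ge0$. Fix $\varepsilon>0$, and make the following choices in order.

1. Choose $n$ with $\sum_{k>n}\beta^{k-1}\mathbb E(1+|r_k|)<\varepsilon$.
2. By (2.1), choose $\pi'$ that agrees with $\pi$ for $n$ days and has return above $V(s)-\varepsilon$.
3. Choose $N>n$ with $\sum_{k>N}\beta^{k-1}\mathbb E(1+|r'_k|)<\varepsilon$.
4. By (2.1), choose $\pi''$ that agrees with $\pi$ for $N$ days and has return above $V(s)-\varepsilon$.

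Then

$$\sum_{n<k\le N}\beta^{k-1}\mathbb Er_k'\ge\delta-3\varepsilon,\qquad\sum_{k>N}\beta^{k-1}\mathbb Er_k''\ge\delta-2\varepsilon .$$

The midpoint of $\pi'$ and $\pi''$ earns $r_k$ for $k\le n$. By (H), it earns at least $\theta r_k'-K(1+|r_k|)$ for $n<k\le N$, and at least $\theta r_k''-K(1+|r_k'|)$ for $k>N$. Hence

$$R^\pi(s)+\delta=V(s)\ge R^\pi(s)-\varepsilon+\theta(2\delta-5\varepsilon)-2K\varepsilon .$$

So $\delta\ge2\theta\delta$, which forces $\delta=0$. By (2.3), $\pi$ is equalizing.

Suppose now that (H) fails. For small $\varepsilon>0$, take $a$ and $b$ that violate it with $\theta=\frac12+\varepsilon$ and $K=1$. Concavity then gives $1+|U(a)|<2\varepsilon U(b)$. The concave function $\varphi(t)=U(a+t(b-a))/U(b)$ satisfies

$$|\varphi(0)|<2\varepsilon,\qquad\varphi(\tfrac12)<\tfrac12+\varepsilon,\qquad\varphi(1)=1 .$$

It follows that $|\varphi(t)-t|\le2\varepsilon$ on $[0,\frac12]$, and that the right derivative of $\varphi$ at $\sqrt\varepsilon$ is at most $1+4\sqrt\varepsilon$.

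Keep the part of the segment with $\sqrt\varepsilon\le t\le\frac12$, and let $\varepsilon\downarrow0$ along a sufficiently sparse sequence. We obtain points $a_k,b_k$ for which $\psi_k(t)=U(a_k+t(b_k-a_k))$ and $D_k=\psi_k'(0+)\in(0,\infty)$ satisfy

$$\beta D_{k+1}\ge D_k,\qquad\sum_k\frac{|\psi_k(0)|}{D_k}<\infty,\qquad\frac{\psi_k(1)-\psi_k(0)}{D_k}\to1 .$$

Let the shock move from $k\ge1$ to $k+1$ with probability $D_k/(\beta D_{k+1})$, and otherwise to an absorbing state $0$. Put $D_0=0$, and let consumption in state $0$ be $(1,\dots,1)$. Take $l=2$, write $\chi(x)=\min\{x^{(1)},1\}$, and set

$$\Gamma(x,k)=\{y\in X:y^{(1)}+y^{(2)}\le\chi(x)\},\qquad C(x,y,k)=a_k+y^{(2)}(b_k-a_k)\quad(k\ge1).$$

Let $J_k$ be the return of $y\equiv0$, which is finite. A plan from $(x,k)$, $k\ge1$, that chooses $y^{(2)}=t_j$ in state $j$ has $\sum_jt_j\le\chi(x)$. Its return is

$$J_k+D_k\sum_{j\ge k}\frac{\psi_j(t_j)-\psi_j(0)}{D_j}.$$

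Since $\psi_j(t)\le\psi_j(0)+D_jt$, (A3) holds and the return is at most $J_k+D_k\chi(x)$. Spending everything in one distant state $j$ approaches this bound. Thus

$$V(x,k)=J_k+D_k\chi(x).\tag{6.1}$$

From $x=(1,0)$ and $k=1$, the plan $y\equiv(1,0)$ is thrifty, by (6.1). Its return is $J_1<V(x,1)$. $\square$

**Lemma 8.** *If (L) and (H) hold and $V(s)>-\infty$, then the numbers $\eta_n(s)$ of (2.2) tend to $0$.*

*Proof.* Apply (H) $j$ times with $a/2$ in place of $a$, and use monotonicity and Lemma 1. This gives

$$U(a/2+2^{-j}b)\ge\theta^jU(b)-K'(1+|U(a)|),\qquad K'=\frac{2^\kappa K}{1-\theta}.\tag{6.2}$$

Suppose that $\eta_n(s)\downarrow\eta>0$. Then there are plans $\pi^1,\pi^2,\dots$ and disjoint finite blocks of days $I_1,I_2,\dots$ such that the expected discounted positive reward of $\pi^i$ on $I_i$ exceeds $\eta/2$.

Let $\pi$ be a finite plan. Average $\pi$, with weight $\frac12$, and $\pi^1,\dots,\pi^{2^{j-1}}$, with weight $2^{-j}$ each. Applying (6.2) on each block, we obtain

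$$\bar V(s)\ge2^{j-1}\theta^j\eta/2-K'B^\pi(s).$$

Since $2\theta>1$, letting $j\to\infty$ contradicts (A3). $\square$

Notice that $V\in\mathcal W$ as soon as a viable policy exists.

**Theorem 9.** *The utility satisfies both (L) and (H) if and only if, in every economy, every upper semianalytic solution $W\in\mathcal W$ of the Bellman equation $W=\sup_yT_yW$ equals $V$.*

*Proof.* Assume (L) and (H). Lemma 4 gives $W\ge V$. For the reverse inequality, let $W(s)>-\infty$ and $\varepsilon>0$. Choose a policy $f$ with $T_fW\ge W-\varepsilon$ (see the Appendix). Along $f$, by (2.2),

$$W(s)-\frac\varepsilon{1-\beta}\le\mathbb E[Q_n+\beta^nW(s_{n+1})]\le\mathbb EQ_n+K(\beta^n+\eta_n(s)).$$

As $\eta_n(s)\le\bar V(s)$, the plan $f$ is finite at $s$, and Lemma 8 applies. Letting $n\to\infty$ and $\varepsilon\downarrow0$ gives $W(s)\le V(s)$.

If (L) fails, the return $R^g$ in the counterexample of Theorem 5 is a Borel solution in $\mathcal W$ other than $V$.

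If (H) fails, take the economy of Theorem 7 and $W(x,k)=J_k+2D_k\chi(x)$. This function is concave in $x$ and differs from $V$. It solves the Bellman equation, because $\psi_k(t)-\psi_k(0)\le D_kt$. It majorizes the return $J_k$ of the viable policy $g\equiv0$.

It remains to bound $W$ from above. Let $\bar J_k$ be the return of $g\equiv0$ for the reward $F^+$. Since $\psi_j(0)/D_j\to0$, spending everything in a distant state shows that $\bar V(x,k)\ge\bar J_k+D_k\chi(x)$. Hence $W\le2\bar V$, and $W\in\mathcal W$. $\square$

Conditions (L) and (H) are exact for statements about all economies with a given utility. A particular technology may, of course, behave well without them. When both hold and there is one capital good, the tests agree completely. A viable policy is then optimal if and only if it is thrifty at every state of finite value, and if and only if it is unimprovable. If it is interior at those states, these properties are also equivalent to the Euler equation together with transversality.

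## 7 Appendix on Measurability

Plans and policies are taken to be universally measurable, as in Bertsekas and Shreve (1978). A function $W$ is *upper semianalytic* if all the sets $\{W>c\}$ are analytic. Borel functions have this property, and it implies universal measurability. We use the following result, stated here for rewards rather than costs. The numbering is that of the arXiv version.

**Theorem 10.** (Yu, 2015, Theorems 2.1 and 2.2(a)) *Consider a Borel decision model with a Borel reward taking values in $[-\infty,\infty)$. Suppose that, at each initial state, the expected total positive part of the reward is bounded over all plans. Then the value function is upper semianalytic and satisfies the Bellman equation. For each $\varepsilon>0$, there is a nonrandomized universally measurable plan that is $\varepsilon$-optimal at every initial state.*

Discounting is included by terminating play with probability $1-\beta$ each day. Yu's hypothesis covers randomized plans as well, but randomization does not increase $\bar V$ (Bertsekas and Shreve, 1978, Proposition 9.20). So under (A3) the theorem applies both to $F$ and to $F^+$.

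Given the first $n+1$ shocks, the remainder of a plan is a plan from $s_{n+1}$. This proves the inequality "$\le$" in (2.1). Following $\pi$ for $n$ days and then switching to an $\varepsilon$-optimal plan proves the reverse inequality. The same switch for the reward $F^+$ proves (2.2).

Finally, if $W$ is upper semianalytic, then so is $(s,y)\mapsto(T_yW)(s)$ on the graph of $\Gamma$. Its supremum over $y$, when less than $+\infty$, is therefore attained to within $\varepsilon$ by a universally measurable selector (Bertsekas and Shreve, 1978, Propositions 7.48 and 7.50). This supplies the policy $f$ in the proof of Theorem 9.
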